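# The Cost of Orthogonality in Trinary-Projection Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**—A trinary-projection tree splits along directions with entries in $\{-1,0,1\}$, and its exact-search guarantee requires the directions on each path to be parallel or orthogonal. We ask how much variance this condition gives up. Let $\Lambda(k,d)$ be the worst ratio, over $d\times d$ covariance matrices, between the variance of the $k$ leading principal directions and that of the best set of at most $k$ pairwise orthogonal trinary directions. We prove that, for every $\varepsilon>0$,
$$\tfrac14\ln(d/k)\le\Lambda(k,d)\le(\tfrac14+\varepsilon)\ln(d/k)+C_\varepsilon\sqrt{\ln d}.$$
The lower bound holds without orthogonality. The condition therefore leaves the worst-case ratio asymptotically unchanged when $\ln(d/k)\gg\sqrt{\ln d}$. The additive term cannot be reduced in order uniformly in $k$: for $k\ge d/\sqrt{\ln d}$ the ratio is $\Theta(d/k)$, as it is for coordinate axes. The upper bound is an existence result. Its directions may be dense, and we do not find them in polynomial time.

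**Index Terms**—Trinary-projection trees, orthogonality condition, principal component analysis, entropy method.

## 1 Introduction

A partition tree for nearest neighbor search trades the quality of its splits against the cost of evaluating them. KD trees use coordinate axes, and PCA trees use principal directions. The trinary-projection (TP) tree of Wang et al. [20] lies between them: it looks for directions of large variance in $\{-1,0,1\}^d$.

The exact and $(1+\varepsilon)$-approximate search results of [20] assume the *orthogonality condition*, that any two directions on a root-to-leaf path are parallel or orthogonal. This allows the distance from a query to a cell to be updated incrementally [2].

Among real directions the condition costs nothing, since the principal directions are already orthogonal. Among trinary directions it is a system of quadratic equations in integers, and Gram–Schmidt is unavailable. We ask whether $k$ exactly orthogonal trinary directions can still compete with $k$ principal directions.

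**TABLE 1.** Worst-case loss of total variance relative to $k$ principal directions.

| Range of $k$ | Coordinate axes | Arbitrary trinary | Orthogonal trinary |
|---|---|---|---|
| $\ln(d/k)\gg\sqrt{\ln d}$ | $d/k$ | $(\frac14+o(1))\ln(d/k)$ | $(\frac14+o(1))\ln(d/k)$ |
| $k\ge d/\sqrt{\ln d}$ | $d/k$ | $\Theta(\ln(2d/k))$ | $\Theta(d/k)$ |

### 1.1 Related Work

#### 1.1.1 Rounding One Direction

The logarithmic loss in rounding a single vector is well known. It underlies the comparisons between discrete and spectral norms by Bollobás and Nikiforov [5] and Lev [14]. Bhaskara et al. [4] use such rounding to approximate the best trinary Rayleigh quotient of a positive semidefinite matrix. The semidiscrete decomposition [13] produces many trinary vectors, without making them orthogonal.

For orthogonal families we know no earlier guarantee beyond two immediate ones. The best $k$ axes lose at most $d/k$, and the best single direction loses $O(k\ln d)$.

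#### 1.1.2 Exact Orthogonality

Algebraic constructions give nearly $d$ orthogonal sign vectors [21], but do not follow prescribed data. Fourier analysis counts such families when $d$ is at least of order $k^3$ [7], [8]. Ferber, Jain and Zhao [11] bound the number of complete families by $2^{(1-c)d^2/2}$. Our second lower bound needs a stronger auxiliary count, which is proved in the appendix.

#### 1.1.3 Others

Subtracting two integer vectors with the same linear image is the idea of Siegel's lemma and of the entropy method in discrepancy theory [18]. We combine it with the anti-concentration theorem of Rao and Yehudayoff [17] and Talagrand's transportation inequality [19].

The appendix borrows from low-entropy decompositions of measures [3], [10] and from the fingerprint method [12]. It also uses polynomials adapted to a Poincaré distribution, as in Li and Liu [15].

### 1.2 Our Approach

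The main step turns rounded Gaussian directions into exactly orthogonal ones while losing an arbitrarily small fraction of their variance. We reserve a few *slack coordinates* and fill them with noise. This noise hides almost everything that the inner products with earlier directions would reveal about a new candidate. Two candidates pointing in nearly opposite directions can then have identical inner products, and their difference is the next direction.

We apply this step separately to groups of coordinates with comparable variances. Table 1 summarizes the outcome.

## 2 Definition

Throughout, $d\ge2$ and $1\le k\le d$. Entropy $H$ and mutual information $I$ are in nats. For a matrix, $\|\cdot\|$ is the operator norm.

### 2.1 Frames and Their Loss

Let $\Sigma\ne0$ be a covariance matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. A *trinary direction* is a nonzero $w\in\{-1,0,1\}^d$, and its variance is $h(w)=w^T\Sigma w/\|w\|^2$.

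A *frame* is a set of pairwise orthogonal trinary directions. The nonparallel directions on a path of an orthogonal TP tree form a frame. Conversely, a frame gives such a tree by using one direction at each depth.

Let $V_k(\Sigma)$ be the largest value of $\sum_{w\in W}h(w)$ over frames with $|W|\le k$. Define
$$\Lambda(k,d)=\sup_\Sigma\frac{\lambda_1+\dots+\lambda_k}{V_k(\Sigma)},\qquad \Lambda_0(k,d)=\sup_\Sigma\frac{\lambda_1+\dots+\lambda_k}{k\max_w h(w)}.$$
Thus $\Lambda_0$ drops orthogonality and even allows repetition. We have $\Lambda_0\le\Lambda$, and the best $k$ axes give $\Lambda\le d/k$.

**Theorem 1.** *For every $\varepsilon>0$ there is $C_\varepsilon$ such that, for all $k$ and $d$,*
$$\tfrac14\ln(d/k)\le\Lambda_0(k,d)\le\Lambda(k,d)\le(\tfrac14+\varepsilon)\ln(d/k)+C_\varepsilon\sqrt{\ln d}.$$

**Theorem 2.** *There is an absolute constant $C$ with the following property. If $\Sigma$ projects onto a uniformly random $k$-dimensional subspace, then with probability tending to one as $d\to\infty$,*
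$$V_k(\Sigma)\le 2k^2/d+Cd/\ln d.$$
*In particular, $\Lambda(k,d)=\Theta(d/k)$ for $k\ge d/\sqrt{\ln d}$.*

**Corollary 1.** *As $d\to\infty$, the ratio $\Lambda/\Lambda_0$ tends to one if $\ln(d/k)/\sqrt{\ln d}\to\infty$. Its maximum over all $k$ is $\Theta(\sqrt{\ln d}/\ln\ln d)$.*

### 2.2 Thresholding

For $z\in\mathbb R^p$, let $z_1^*\ge\dots\ge z_p^*$ be the sorted absolute values, and put $\|z\|_{(s)}=z_1^*+\dots+z_s^*$. This is the largest inner product of $z$ with a trinary vector having $s$ nonzero entries.

**Lemma 1.** *Let $1\le s_0\le p$ and $\Gamma(z)=\max_{s_0\le s\le p}\|z\|_{(s)}/\sqrt s$. Then*
$$\sum_{l>s_0}(z_l^*)^2\le\Gamma(z)^2\left(1+\tfrac14\ln(p/s_0)\right).$$

*Proof.* Replace the first $s_0$ entries of $z^*$ by their mean. The partial sums of the resulting sequence are at most $\Gamma(z)\phi(s)$, where $\phi(s)=\min(s/\sqrt{s_0},\sqrt s)$ is concave. By weak majorization, its sum of squares is at most $\Gamma(z)^2\sum_s(\phi(s)-\phi(s-1))^2$. The first $s_0$ terms sum to one, and each later term is at most $\int_{s-1}^s dx/(4x)$. ∎

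For a positive semidefinite $B$, write $g\sim N(0,B)$ as $g=B^{1/2}\gamma$, with $\gamma$ standard Gaussian on the range of $B$. Define
$$a_s(B)=\left(\mathbb E\|g\|_{(s)}\right)^2/s.$$
We use two elementary facts. First, summing over a fixed set of $s$ coordinates gives
$$a_s(B)\ge\frac{2}{\pi s}\|z\|_{(s)}^2,\qquad z_l=\sqrt{B_{ll}}.\tag{1}$$
Second, suppose $B\preceq\Sigma_{TT}$ has rank at most $k$, where $T$ is a set of coordinates. Since $\langle g,w\rangle^2\le\|\gamma\|^2w^TBw$,
$$\mathbb E\max_s\|g\|_{(s)}^2/s\le k\max_{\operatorname{supp}w\subseteq T}h(w).\tag{2}$$

## 3 Construction

### 3.1 Slack Coordinates

We use the following case of [17, Theorem 2]. There is an absolute constant $C$ such that, for every $F\subseteq\{\pm1\}^u$ of size $2^{0.9u}$, all but $2^{0.2u}$ sign vectors $y$ satisfy
$$\max_v\Pr_{\zeta\in F}[\langle y,\zeta\rangle=v]\le C/\sqrt u.\tag{3}$$
An affine change of $\zeta$ gives the same statement for $F\subseteq\{0,1\}^u$.

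**Lemma 2.** *There are absolute constants $c_1,C_1>0$ such that the following holds for large $m$. Let $\zeta$ be uniform on $\{0,1\}^m$, and let $f$ take at most $e^{c_1m}$ values. Call $y$ bad if*
$$H(\langle y,\zeta\rangle\mid f(\zeta))<\tfrac12\ln m-C_1.$$
*Then the difference of two independent uniform points of $\{0,1\}^m$ is bad with probability at most $e^{-c_1m}$.*

*Proof.* Put $u=10\lfloor m/30\rfloor$. Except with probability $e^{-m/18}$, the difference $y$ has at least $u$ nonzero entries. Condition on its support, and let $S$ consist of the first $u$ elements. Then $y_S$ is a uniform sign vector.

For each value of $\zeta_{S^c}$, cut every level set of $f$ into pieces of size $2^{0.9u}$ and one smaller remainder. Say that $(y,\zeta)$ fails if $\zeta$ lies in a remainder, or if $y_S$ violates (3) for the piece containing $\zeta$. Failure has probability at most $q=e^{c_1m}2^{-0.1u}+2^{-0.8u}$.

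By Markov's inequality, outside a set of $y$ of probability $mq$, failure has conditional probability at most $1/m$. For such $y$, conditioning on $\zeta_{S^c}$ and the piece shows that the entropy is at least $(1-1/m)\ln(\sqrt u/C)$. Finally, $mq+e^{-m/18}\le e^{-c_1m}$ for $c_1=1/100$ and large $m$. ∎

### 3.2 Adding One Direction

**Lemma 3.** *For every $\varepsilon\in(0,1/20)$ there is $\kappa>0$ with the following property. Let $T,J$ be disjoint sets of coordinates, with $1\le s\le|T|$ and $|J|=\lceil\varepsilon s\rceil$. Let $B_1,\dots,B_t\preceq\Sigma_{TT}$ be nonzero and positive semidefinite. Suppose that*
$$t\ln d\le\kappa s,\qquad (i-1)\|B_i\|\le\kappa\,a_s(B_i)\quad(1\le i\le t).$$
*Then some frame $w_1,\dots,w_t$ supported on $T\cup J$ satisfies*
$$\sum_i h(w_i)\ge(1-7\varepsilon)\sum_i\frac{a_s(B_i)}{\operatorname{rank}B_i}.$$

*Proof.* Put $m=|J|$. Taking $\kappa$ small makes $m/\ln d$ as large as we wish and ensures $m\le2\varepsilon s$.

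Suppose $j=i-1$ directions have been chosen. Let $X$ and $Y$ be the matrices whose rows are their restrictions to $T$ and $J$. For $\zeta$ uniform on $\{0,1\}^J$, we maintain
$$H(Y\zeta)\ge j\left(\tfrac12\ln m-C_1\right).\tag{4}$$
Write $B=B_i$, $r=\operatorname{rank}B$, $M=\mathbb E\|g\|_{(s)}$ and $\sigma^2=s\|B\|$. Then $\|g\|_{(s)}$ is $\sigma$-Lipschitz in $\gamma$, and $j\sigma^2\le\kappa M^2$. The next direction will be an outcome of Algorithm 1.

> **Algorithm 1. A random direction orthogonal to its predecessors**
>
> 1. Draw $g=B^{1/2}\gamma$. Let $b$ maximize $\langle g,b\rangle$ subject to $\|b\|_\infty\le1$, $\|b\|_1\le s$ and $Xb=0$.
> 2. Draw uniform $\eta\in\{\pm1\}^T$. Independently set $\xi_l=\eta_l$ with probability $\max(\eta_lb_l,0)$, and $\xi_l=0$ otherwise.
> 3. Draw uniform $\zeta\in\{0,1\}^J$ and put $Z=X\xi+Y\zeta$.
> 4. Given $(Z,\eta)$, couple $\gamma$ with a $\gamma'$ of the same conditional law so as to minimize $\mathbb E\|\gamma+\gamma'\|^2$.
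> 5. With fresh randomness, draw $(\xi',\zeta')$ from the law of $(\xi,\zeta)$ given $(\gamma,Z,\eta)$, evaluated at $(\gamma',Z,\eta)$.
> 6. Return $w=(x,y)=(\xi-\xi',\zeta-\zeta')$.

Both $\xi_l$ and $\xi'_l$ belong to $\{0,\eta_l\}$, so $w$ has trinary entries. Both samples give the same $Z$, so $Xx+Yy=0$.

*Step 1: the real constraints cost little.* We claim that
$$\mathbb E\langle g,b\rangle\ge(1-\varepsilon)M.\tag{5}$$
By duality, $\langle g,b\rangle$ is the distance in $\|\cdot\|_{(s)}$ from $g$ to the row space $E$ of $X$. The claim is immediate for $j=0$.

Otherwise, take an $(\varepsilon M/4)$-net of size at most $(1+24/\varepsilon)^j$ in the ball of radius $3M$ in $E$. If $\|g\|_{(s)}\le2M$ and the distance is at most $(1-\varepsilon/2)M$, then $g$ is within $(1-\varepsilon/4)M$ of a net point. Translating a symmetric convex set cannot increase its Gaussian measure [1]. Gaussian concentration therefore gives
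$$\Pr[\langle g,b\rangle\le(1-\varepsilon/2)M]\le e^{-j/(2\kappa)}+(1+24/\varepsilon)^je^{-\varepsilon^2j/(32\kappa)}.$$
This is at most $\varepsilon/2$ for small $\kappa$, which proves (5).

*Step 2: $Z$ reveals little about $\gamma$.* Given $g$ alone, the $\xi_l$ are independent, with mean $b_l/2$ and second moment $|b_l|/2$. Hence $\mathbb E[X\xi\mid g]=0$, and each coordinate of $Z$ has variance at most $s/2+m/4\le s$.

An integer variable of variance $v$ has entropy at most $\frac12\ln(2\pi e(v+1/12))$. Thus $H(Z)\le j(\frac12\ln s+2)$. Also $H(Z\mid\gamma,\eta,\xi)=H(Y\zeta)$, and $\eta$ is independent of $\gamma$. By (4),
$$I_0:=I(\gamma;Z,\eta)\le j\left(\tfrac12\ln(1/\varepsilon)+2+C_1\right).\tag{6}$$

*Step 3: the two samples reinforce each other.* Talagrand's inequality [19] states that $W_2(\nu,\mathcal N)^2\le2D(\nu\|\mathcal N)$, where $\mathcal N$ is standard Gaussian, $W_2$ is the quadratic Wasserstein distance and $D$ is relative entropy. Apply it to the law of $\gamma$ given $(Z,\eta)$. The symmetry of $\mathcal N$ and the triangle inequality give $\mathbb E\|\gamma+\gamma'\|^2\le8I_0$.

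Put $g'=B^{1/2}\gamma'$. Since $\mathbb E\|\xi'\|^2\le s/2$, (5) and (6) imply, for small $\kappa$,
$$\begin{aligned}\mathbb E\langle g,x\rangle&=\mathbb E\langle g,\xi\rangle+\mathbb E\langle g',\xi'\rangle-\mathbb E\langle g+g',\xi'\rangle\\&\ge(1-\varepsilon)M-2\sigma\sqrt{I_0}\ \ge\ (1-2\varepsilon)M.\end{aligned}$$
By Cauchy–Schwarz and a count of nonzero entries,
$$\mathbb E\,x^TBx\ge(1-4\varepsilon)M^2/r,\qquad \mathbb E\|w\|^2\le(1+2\varepsilon)s.\tag{7}$$

*Step 4: the invariant survives.* The map $\zeta\mapsto Y\zeta$ has at most $(2m+1)^j\le e^{3\kappa m/\varepsilon}$ fibers, so Lemma 2 applies to it. Given $(\gamma,\gamma',\xi,\xi',Z,\eta)$, the vectors $\zeta,\zeta'$ are independent and uniform on two of these fibers. Each is also uniform on the cube unconditionally.

The probability that either fiber has measure below $e^{-c_1m/3}$ is at most $2(2m+1)^je^{-c_1m/3}$. When neither does, $y$ is bad with conditional probability at most $e^{-c_1m}e^{2c_1m/3}$. For small $\kappa$, therefore, $y$ is bad with probability at most $e^{-c_1m/4}$.

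We have $M^2\ge\frac2\pi\max_lB_{ll}\ge\frac{2}{\pi d}\|B\|$, so always $x^TBx\le d\|B\|\le2d^3M^2/r$. Bad outcomes consequently contribute at most $\varepsilon M^2/r$ to the first expectation in (7). Some nonzero outcome with $y$ not bad thus satisfies
$$\frac{x^TBx}{\|w\|^2}\ge\frac{1-5\varepsilon}{1+2\varepsilon}\cdot\frac{M^2}{rs}\ge(1-7\varepsilon)\frac{a_s(B)}r.$$
Choose it as $w_i=(x_i,y_i)$. The chain rule extends (4) to $j+1$ rows.

Finally, negating all the $y_i$ preserves orthogonality. The two resulting frames have average total variance at least $\sum_ix_i^T\Sigma_{TT}x_i/\|w_i\|^2$, so one of them proves the lemma. ∎

## 4 Analysis

Fix $\varepsilon\in(0,1/20)$. Choose $\omega\ge4$ so large that $\delta=e^{-\omega}/\omega^2$ satisfies
$$8\omega^{-2}\ln(2/\delta)\le\varepsilon,\qquad 1+\tfrac14\ln(1/\delta)\le(1+\varepsilon)\omega/4.$$
Put
$$L=\ln(d/k)+Q\sqrt{\ln d},\qquad n=\lceil k\omega/L\rceil,\qquad \rho=\frac{4n}{k\omega}.$$
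The constant $Q$ is chosen last, sufficiently large in terms of $\varepsilon$. In particular, $n\le k$ and $\rho\le1$. In the proofs, $c_\varepsilon$ and $C_\varepsilon$ are positive constants that may change from line to line and do not depend on $Q$.

### 4.1 Coordinates with Comparable Variances

**Lemma 4.** *Suppose $\operatorname{rank}\Sigma\le k$. Let $S$ contain at least $\varepsilon^2kL/8$ coordinates, whose variances are positive and within a factor $e^\omega$ of one another. Then a frame of at most $n$ directions supported on $S$ has total variance at least $(1-14\varepsilon)\rho\operatorname{tr}\Sigma_{SS}$.*

*Proof.* Reserve the $\lceil\varepsilon|S|\rceil$ coordinates of smallest variance as slack. This removes at most a fraction $2\varepsilon$ of the trace. Let $T$ be the remaining set, $p=|T|$ and $A=\Sigma_{TT}$. Rescale so that $\operatorname{tr}A=1$. Then $A_{ll}\le e^\omega/p$ and $p\ge c_\varepsilon kL$. It suffices to obtain total variance $(1-12\varepsilon)\rho$.

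Consider $g\sim N(0,B)$, where $0\preceq B\preceq A$ and $\operatorname{tr}B\ge1-\varepsilon$. Put $s_0=\lceil\delta p\rceil\le2\delta p$. We have $\mathbb E\exp(pg_l^2/(4e^\omega))\le\sqrt2$, so Jensen's inequality gives
$$\mathbb E\sum_{l\le s_0}(g_l^*)^2\le\frac{4s_0e^\omega}{p}\ln\frac{\sqrt2\,p}{s_0}\le\varepsilon.$$
By Lemma 1,
$$\mathbb E\,\Gamma(g)^2\ge(1-3\varepsilon)\,4/\omega.\tag{8}$$
If $n=1$, the lemma follows from (2) and (8) with $B=A$.

Suppose $n\ge2$. Then $n\le2k\omega/L$, and hence
$$\rho\le8/L,\qquad (n\ln d)/p\le C_\varepsilon/Q^2.\tag{9}$$
Let $\alpha_1\ge\alpha_2\ge\cdots$ be the eigenvalues of $A$. Put $r_0=Nn$, where the integer $N$ is sufficiently large in terms of $\varepsilon$.

*Case 1: $\sum_{r\le r_0}\alpha_r\le\varepsilon$.* Obtain $B$ from $A$ by deleting its first $r_0$ eigenvalues. Then (8) holds and $\|B\|\le1/r_0$.

Choose at most $C_\varepsilon$ integers in $[s_0,p]$ so that, for every integer $s\in[s_0,p]$, one of them lies in $[s,(1+\varepsilon)s]$. Each variable $\|g\|_{(s)}/\sqrt s$ has variance at most $\|B\|$, by the Gaussian Poincaré inequality. Therefore
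$$\left(\mathbb E\,\Gamma(g)^2\right)^{1/2}\le\sqrt{1+\varepsilon}\left(\max_{s_0\le s\le p}\sqrt{a_s(B)}+\sqrt{C_\varepsilon/N}\right).$$
For large $N$, some $s\ge\delta p$ has $a_s(B)\ge(1-5\varepsilon)4/\omega$, and also $(n-1)\|B\|\le\kappa a_s(B)$. By (9), $n\ln d\le\kappa s$. Lemma 3 with $B_1=\dots=B_n=B$ gives total variance at least $(1-12\varepsilon)\rho$.

*Case 2: $\sum_{r\le r_0}\alpha_r>\varepsilon$.* Here we obtain much more than is needed. Put $D=\log_2(2d)$ and $\ell=\ln(2D)$.

For powers of two $R\le\min(r_0,p)$, let $\tau_R=R\alpha_R\le1$. These numbers sum to more than $\varepsilon$. Retain only those $R$ for which
$$\tau_R\ge\frac{\varepsilon}{4D}\quad\text{and}\quad\tau_R\ge\frac{\varepsilon R}{8r_0}.\tag{10}$$
The retained numbers sum to at least $\varepsilon/2$.

Let $A_R$ be $\alpha_R$ times the projection onto the first $R$ eigenvectors. Then $A_R\preceq A$, with rank $R$ and trace $\tau_R$. Apply Lemma 1 to the square roots of its diagonal entries, now with $s_0=\lfloor\tau_Rpe^{-\omega}/2\rfloor$. This integer is positive by (9) and (10), and the largest $s_0$ diagonal entries sum to at most $\tau_R/2$. Rounding the resulting $s$ down to a power of two loses at most a factor two in $\|z\|_{(s)}^2/s$. By (1), we obtain a power of two $s_R$ with
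$$c_\varepsilon\tau_Rp\le s_R\le p,\qquad a_{s_R}(A_R)\ge c_\varepsilon\tau_R/\ell.\tag{11}$$
There are at most $C_\varepsilon\ell$ possible values of $s_R$. One value $s$ is therefore shared by a set $\mathcal R$ with $\sum_{R\in\mathcal R}\tau_R\ge c_\varepsilon/\ell$.

Choose $\mu=c_\varepsilon/\ell$ so small that $\mu\le1/(2N)$ and $\mu\tau_R\le\kappa a_s(A_R)$ for all $R\in\mathcal R$. Let $R^*=\max\mathcal R$ and $t=1+\lfloor\mu R^*\rfloor\le n$. By (10) and (11), $t\le2R^*\le C_\varepsilon ns/p$. Hence $t\ln d\le\kappa s$ by (9).

For $0\le v\le\mu R^*$, let $R(v)$ be the least $R\in\mathcal R$ with $\mu R\ge v$. Lemma 3 applies to $B_i=A_{R(i-1)}$. The function $\alpha_{R(v)}$ is nonincreasing and equals $\alpha_R$ on $(\mu R/2,\mu R]$ for $R\in\mathcal R$. The total variance is thus at least
$$\frac{c_\varepsilon}{\ell}\sum_{i=1}^t\alpha_{R(i-1)}\ge\frac{c_\varepsilon}{\ell}\int_0^{\mu R^*}\alpha_{R(v)}\,dv\ge\frac{c_\varepsilon\mu}{2\ell}\sum_{R\in\mathcal R}\tau_R\ge\frac{c_\varepsilon}{\ell^3}.$$
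Since $\ell^3=O(\sqrt{\ln d})$, this exceeds $8/L\ge\rho$ when $Q$ is large. ∎

### 4.2 Upper Bound

Replacing $\Sigma$ by its leading rank-$k$ part can only decrease $h$. We may therefore assume $\operatorname{rank}\Sigma\le k$ and $\operatorname{tr}\Sigma=1$. Put $\Delta=4/(\varepsilon kL)$.

Fewer than $1/\Delta$ coordinates have variance above $\Delta$. Take the best $\lceil\rho/\Delta\rceil=\lceil\varepsilon nL/\omega\rceil$ of these axes, or all of them if there are fewer. They capture at least a fraction $\rho$ of the variance of these coordinates.

For $0\le j<\lfloor L/\omega\rfloor$, let
$$S_j=\{l:\Delta e^{-(j+1)\omega}<\Sigma_{ll}\le\Delta e^{-j\omega}\}.$$
Coordinates below the last group have variance at most $\Delta e^{\omega-L}\le\varepsilon/d$, so they total at most $\varepsilon$. Groups with fewer than $\varepsilon^2kL/8=\varepsilon/(2\Delta)$ coordinates total at most $\frac\varepsilon2\sum_je^{-j\omega}\le\varepsilon$. Apply Lemma 4 to every other group.

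The frames obtained have disjoint supports, so their union with the chosen axes is a frame. It has at most $(1+2\varepsilon)nL/\omega$ directions and total variance at least $(1-16\varepsilon)\rho$. Since $nL/\omega\ge k$, keeping its best $k$ directions gives
$$V_k(\Sigma)\ge\frac{k\omega}{(1+2\varepsilon)nL}(1-16\varepsilon)\rho\ge(1-18\varepsilon)\frac4L.$$
Renaming $\varepsilon$ proves the upper bound of Theorem 1. ∎

### 4.3 Lower Bounds

*Proof of the lower bound in Theorem 1.* We use $k$ copies of the standard harmonic example. Take disjoint blocks of $p=\lfloor d/k\rfloor$ coordinates. On each block put the unit vector $(l^{-1/2})_{l\le p}/\sqrt{H_p}$, where $H_p=\sum_{l\le p}1/l$. Let $\Sigma$ project onto their span.

Since $\sum_{l\le s}l^{-1/2}\le2\sqrt s$, summing over the blocks gives $h(w)\le4/H_p$ for every trinary $w$. Thus $\Lambda_0\ge H_p/4\ge\frac14\ln(d/k)$. ∎

The next estimate is proved in the appendix.

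**Lemma 5.** *There are at most $\exp(Cd^2/\ln d)$ frames in $\mathbb R^d$, for an absolute constant $C$.*

*Proof of Theorem 2.* Write $\Sigma=UP_0U^T$, with $U$ uniform on $SO(d)$ and $P_0$ a fixed rank-$k$ projection. Let $P_W$ project onto the span of a frame $W$ with $|W|\le k$. Its total variance is $f(U)^2$, where $f(U)=\|P_WUP_0\|_F$.

We have $\mathbb Ef^2\le k^2/d$, and $f$ is 1-Lipschitz in the Frobenius norm. For $d\ge3$, such a function satisfies $\Pr[f\ge\mathbb Ef+u]\le e^{-cdu^2}$ with an absolute $c>0$ [16, Chapter 5]. Take $u^2$ to be a sufficiently large multiple of $d/\ln d$, and use Lemma 5 in a union bound. This proves the first assertion.

If $k\ge d/\sqrt{\ln d}$, then $d/\ln d\le k^2/d$, and the second assertion follows. ∎

*Proof of Corollary 1.* The first statement follows from Theorem 1. For the second, we first show that $\Lambda_0=\Theta(\ln(2d/k))$. The harmonic example gives the lower bound, and Theorem 1 covers $k=1$.

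For $k\ge2$, assume again that $\Sigma$ has rank at most $k$ and trace one. If some $\Sigma_{ll}\ge1/k$, use that axis. Otherwise the largest $\lceil k/2\rceil$ diagonal entries sum to at most $2/3$. Lemma 1, (1) and (2) then give $k\max_wh(w)\ge c/\ln(2d/k)$.

With $\beta=d/k$, it follows that
$$\Lambda/\Lambda_0\le C\,\frac{\min\{\beta,\ \ln\beta+\sqrt{\ln d}\}}{\ln(2\beta)}=O\!\left(\frac{\sqrt{\ln d}}{\ln\ln d}\right).$$
Theorem 2 gives this order at $k=\lceil d/\sqrt{\ln d}\rceil$. ∎

## 5 Discussion

### 5.1 Dead Ends

The earlier directions in Lemma 3 cannot be arbitrary. Consider the detecting matrices of Chang and Weldon [6],
$$D_0=(1),\qquad D_{j+1}=\begin{pmatrix}D_j&D_j&I\\D_j&-D_j&0\end{pmatrix}.$$
By induction their rows form a frame. If a trinary vector $(x,y,z)$ lies in the kernel of $D_{j+1}$, then $z=-2D_jx$. Hence $z=0$, and inductively $x=y=0$. Thus $2^j$ directions in dimension $d=(j+2)2^{j-1}$, about $2d/\log_2d$ of them, can leave no further orthogonal trinary direction at all.

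### 5.2 The Remaining Range

We have not determined the order of $\Lambda(k,d)$ when $d/k\gg\sqrt{\ln d}$ and $\ln(d/k)\ll\sqrt{\ln d}$. Our bounds there are
$$c\max\{\ln(d/k),\ (k/d)\ln d\}\le\Lambda(k,d)\le C\sqrt{\ln d}.$$
Padding the example of Theorem 2 with zero coordinates does not immediately close the gap, because the new coordinates can serve as slack.

### 5.3 Construction Cost

Algorithm 1 samples solutions of integer equations, and we have no efficient implementation. Its directions need not have the small supports preferred in [20]. Our results also concern a single covariance matrix, such as that of the root. They make no claim about the changing covariances of individual cells, or about query time.

## 6 Conclusion

When $\ln(d/k)\gg\sqrt{\ln d}$, orthogonal trinary directions have the same worst-case loss as unrestricted ones, including the leading constant $\frac14$. When $k\ge d/\sqrt{\ln d}$, their worst-case loss has the same order as that of coordinate axes. Over all $k$, orthogonality multiplies the worst-case loss by at most $O(\sqrt{\ln d}/\ln\ln d)$, and this order is attained.

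## Appendix: Counting Frames

Assume that $d$ is large. Put $K=d^{1/200}$, and let $G\sim N(0,KI)$ be independent of everything else.

A random vector $U$ has *Poincaré constant* $p$ if $\operatorname{Var}f(U)\le p\,\mathbb E\|\nabla f(U)\|^2$ for all polynomials $f$. These constants add under independent sums. Call a random $X\in\{-1,0,1\}^d$ *regular* if $X+G$ has Poincaré constant $2K$. In that case $\operatorname{Cov}X\preceq KI$.

For the law $\mu$ of a tuple $(X_1,\dots,X_k)$ of trinary vectors, put
$$\Phi(\mu)=H(\mu)-2\sum_iI(X_i;X_i+G).$$
Each information term is at most $d/(2K)$, so $H(\mu)-kd/K\le\Phi(\mu)\le H(\mu)$.

**Lemma 6.** *Every such $\mu$ is a finite mixture of laws under which all $X_i$ are regular, and whose average $\Phi$ is at least $\Phi(\mu)$.*

*Proof.* Choose a mixture maximizing the average of $\Phi$. It exists by compactness and Carathéodory's theorem. In any component, take a centered function $\psi(X_i)$, and draw a sign $S$ with conditional mean $t\psi(X_i)$.

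Splitting the component according to $S$ cannot increase the average of $\Phi$. Hence $2I(S;X_i+G)\le I(S;X_i)$. Letting $t\to0$ gives
$$\operatorname{Var}\mathbb E[\psi\mid X_i+G]\le\tfrac12\operatorname{Var}\psi.$$
The adjoint conditional expectation obeys the same bound. Together with the Gaussian Poincaré inequality, this gives, for $f=f(X_i+G)$,
$$\operatorname{Var}f=\mathbb E\operatorname{Var}(f\mid X_i)+\operatorname{Var}\mathbb E[f\mid X_i]\le K\,\mathbb E\|\nabla f\|^2+\tfrac12\operatorname{Var}f.\qquad∎$$

**Lemma 7.** *Let $X,Y$ be independent and regular, with covariances $A,B$. If $\operatorname{tr}(AB)\ge d/K^{11}$, then $\Pr[\langle X,Y\rangle=0]\le K^{-2}$.*

*Proof.* We first bound cumulants. Let $U\in\mathbb R^q$ be centered, with finite exponential moments and Poincaré constant $p$. Define tensor polynomials
$$\mathcal A_l(u)=\nabla_v^l\left(e^{\langle v,u\rangle}/\mathbb Ee^{\langle v,U\rangle}\right)\big|_{v=0}.$$
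They have mean zero for $l\ge1$. For a symmetric tensor $T$ with slices $T_a$, we have $\partial_a\langle T,\mathcal A_l\rangle=l\langle T_a,\mathcal A_{l-1}\rangle$. Induction gives $\mathbb E\langle T,\mathcal A_l(U)\rangle^2\le p^l(l!)^2\|T\|_F^2$.

The $a$-th slice of the cumulant tensor $\mathcal K_{l+1}(U)$ is $\mathbb E[U_a\mathcal A_l(U)]$. Cauchy–Schwarz therefore yields
$$\|\mathcal K_j(U)\|_F^2\le q\,p^j((j-1)!)^2.\tag{12}$$
When $q=1$, the moment–cumulant formula then gives $\mathbb EU^{2j}\le(2j)!\,p^j$.

Let $V=Y-Y'$, where $Y'$ is an independent copy of $Y$. By Cauchy–Schwarz, $\Pr[\langle X,Y\rangle=0]^2\le\Pr[\langle X,V\rangle=0]$. Adding independent $N(0,2KI)$ noise to $V$ gives a vector with Poincaré constant $4K$. Using Jensen's inequality to remove that noise, we obtain
$$\operatorname{Var}(V^TAV)\le64K^2\operatorname{tr}A^2\le64K^3d,\qquad \mathbb E\langle V,V'\rangle^{2j}\le(2j)!\,(16Kd)^j,$$
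where $V'$ is an independent copy of $V$.

For any tensor $T$ of order $j$,
$$\mathbb E\langle T,V^{\otimes j}\rangle^2\le\|T\|_F^2\left(\mathbb E\langle V,V'\rangle^{2j}\right)^{1/2}.$$
For $j\ge3$, take $T=\mathcal K_j(X)=\mathcal K_j(X+G)$. By (12), the right side is at most $d(j!)^3(16K^{3/2}\sqrt d)^j$. Also $\mathbb EV^TAV=2\operatorname{tr}(AB)$. Markov's and Chebyshev's inequalities show that, except with probability $2K^{-6}+64K^{25}/d$,
$$V^TAV\ge d/K^{11},\qquad |\langle\mathcal K_j(X),V^{\otimes j}\rangle|\le\sqrt d\,(j!)^{3/2}(4K^{7/4}d^{1/4})^j\quad(j\ge3).$$

Fix such a $V$. The $j$-th cumulant of the standardized variable $\langle X,V\rangle$ has absolute value at most $(j!)^{3/2}K^{100-42j}\le(j!)^{3/2}K^{-26(j-2)}$.

By [9, Theorem 2.4], a standardized variable whose cumulants are bounded by $(j!)^{3/2}\Theta^{-(j-2)}$ for all $j\ge3$ is within $C\Theta^{-1/2}$ of the normal law in Kolmogorov distance. Every atom here is therefore $O(K^{-13})$. Altogether, $\Pr[\langle X,V\rangle=0]\le K^{-4}$. ∎

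*Proof of Lemma 5.* We begin with an entropy estimate. Suppose $X$ is regular and its covariance $A$ has $r$ eigenvalues of size at least $K^{-4}$. Then
$$H(X)\le3r+d/K.\tag{13}$$
To see this, choose $T$ maximizing $\det(K^2A_{TT})$, with empty determinant one. If $|T|\ge r$, interlacing gives $1\le K^{3r}K^{-2(|T|-r)}$. Thus $|T|\le5r/2$ and $H(X_T)\le3r$. By maximality, every other coordinate has an affine predictor from $X_T$ with mean squared error at most $K^{-2}$. Rounding that predictor errs with probability at most $4K^{-2}$. Fano's inequality proves (13).

Now draw $(X_1,\dots,X_k)$ uniformly from the $N_k$ ordered frames of size $k$. Apply Lemma 6 and reveal the mixture label. We continue in rounds, always using the law conditioned on everything revealed so far.

Let $P_i$ project onto the eigenspaces of $\operatorname{Cov}X_i$ with eigenvalues at least $K^{-4}$, and let $r_i$ be its rank. Call row $i$ *thin* if $r_i<d/K$, and *thick* otherwise. Join two thick rows if $\operatorname{tr}(P_iP_j)\ge d/(2K^2)$. Independent samples from the marginals of joined rows satisfy the hypothesis of Lemma 7.

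In each round, reveal all thin rows and a maximal set $\mathcal D$ of pairwise unjoined thick rows. Then apply Lemma 6 and reveal the label again. If $r=\sum_{i\in\mathcal D}r_i$, then $|\mathcal D|\le rK/d$ and
$$r^2/d\le\operatorname{tr}\Big(\sum_{i\in\mathcal D}P_i\Big)^2\le r+r^2/(2d).$$
Hence $r\le2d$. By (13), the rows in $\mathcal D$ have total entropy at most $8d$. A thin row has entropy at most $4d/K$, and none after it has been revealed. Revealing rows lowers the expectation of $\Phi$ by at most their entropy. Thus $R$ rounds lower it by at most $8dR+4kd/K$.

Take $R=\lceil2d\ln3/\ln K\rceil$ and fix a row $i$. Let $q_t$ be the conditional probability of its true value after $t$ rounds. If the row is to remain unrevealed in round $t+1$, it is joined to some $j\in\mathcal D$. Its new support then lies in $X_j^\perp$.

Given the history, the expectation of $q_t/q_{t+1}$ is the expected old measure of the new support. By Lemma 7, this is at most $K^{-2}$.

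Except with probability $3^{-d}$, we have $q_0\ge3^{-2d}$. In that case the product of the $R$ ratios is at least $3^{-2d}$, so their arithmetic mean is at least $1/K$. By Markov's inequality, row $i$ remains unrevealed throughout with probability at most $3^{-d}+1/K$. Bounding the final value of $\Phi$ by the remaining entropy, we obtain
$$\ln N_k\le8dR+5kd/K+kd(\ln3)(3^{-d}+1/K)=O(d^2/\ln d).$$
Summing over $k\le d$ completes the proof. ∎
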